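\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Vb}{\overline{V}}

\begin{document}

\title{A short proof of reversibility for multiple projection\\ Monte Carlo algorithms on submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leli\`evre, Stoltz and Zhang introduced Langevin and Hybrid Monte Carlo samplers on submanifolds which choose at random among several solutions of the constraint equation. They proved that the first is reversible and that the second is reversible up to momentum reversal. We derive both theorems from one formula. When a move is parametrized by its initial and final positions, the accepted moves have an explicit density, and this density is symmetric. The proof uses neither the symplecticity of the integrator nor any regularity of the numerical solver, and it shows that measurability of the solver is enough.
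\end{abstract}

\section{Introduction}
\label{sec-intro}

Rigid bonds in a molecule, or prescribed values of a statistic, confine the state of a system to a level set
\[
  \Sigma=\{x\in\R^d \mid \xi(x)=0\},\qquad \xi:\R^d\to\R^k,\quad 1\le k<d .
\]
The distribution to be sampled then has the form
\begin{equation}
  \nu_\Sigma(dx)=Z_\nu^{-1}\,\e^{-\beta V(x)}\,\sigma_\Sigma(dx),
  \label{nu}
\end{equation}
with $\beta>0$ and $\sigma_\Sigma$ the Euclidean surface measure. A Markov chain Monte Carlo method for~\eqref{nu} typically takes a step off $\Sigma$ and solves a nonlinear equation to return to it. This equation can have several solutions, and a numerical solver may miss some or all of them.

Zappa, Holmes-Cerfon and Goodman~\cite{ZHG} treated random walk proposals with a solver returning at most one solution. They observed that a move must be rejected unless the solver also finds the reverse move. Leli\`evre, Rousset and Stoltz~\cite{LRS} carried this check over to Hybrid Monte Carlo (HMC) based on the RATTLE integrator. Leli\`evre, Stoltz and Zhang~\cite{LSZ} then allowed the solver to return several solutions. Their main results, \cite[Theorems~1 and~2]{LSZ}, establish the consistency of a Metropolis-adjusted Langevin algorithm (MALA) on $\Sigma$ and of an HMC algorithm on $T^*\Sigma$.

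The only proofs of these two theorems known to us are the original ones, which are separate. Both start from a study of the smooth branches of solutions \cite[Propositions~1--4]{LSZ}. For MALA, a push-forward by a set-valued map is then built by extension from a semi-ring \cite[Lemma~3]{LSZ}. For HMC, each branch preserves volume because RATTLE is symplectic, and forward branches are matched with backward ones by a partition of unity and a limiting argument \cite[Lemma~4]{LSZ}. Later analyses of reversibility checks for other implicit integrators~\cite{LSS,NDD} also rest on symplecticity and on local regularity of the solver.

We prove both theorems without following any branch. The final position $y$ of a RATTLE step is a multivalued function of the initial state $(x,p)$, but both momenta are explicit, single-valued functions of $(x,y)$. We therefore integrate over $(x,y)\in\Sigma\times\Sigma$. Reversing a move becomes the exchange of $x$ and $y$, and the change of variables produces a determinant whose matrix is transposed by this exchange. The solver only contributes a measurable weight. The result is formula~\eqref{key} below. It also yields the MALA theorem: the HMC theorem of~\cite{LSZ} asks for regularity of the solver in $x$ and so does not imply the MALA theorem, but this obstacle is now absent.

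The ingredients have precedents. The symmetric Jacobian is that of \cite[Section~2.1]{ZHG}, where it is used for the random walk, and it is used for MALA in~\cite{LSZ}. Describing a step by its two positions is the viewpoint of discrete Lagrangian mechanics~\cite{MW}. It was applied to Metropolized integrators in~\cite{BV}, where an extension to constraints is suggested, and the formula for the momenta appears in \cite[Sections~2.2.2 and~2.3]{LSZ}. The change of variables is an elementary case of the area formula, whose use in sampling is discussed in~\cite{DHS}; we include its proof. The symmetric form of the Metropolis rule and the operator treatment of momentum reversal are standard, see~\cite{Tierney,AL}. Our contribution is to combine these facts so that the argument of~\cite{ZHG} applies in phase space, with partial momentum refreshment and any number of projections.

\paragraph{Outline of the work.} Section~\ref{sec-algos} recalls the algorithms and states the results. Section~\ref{sec-example} illustrates the hypotheses on the circle. All proofs are in Section~\ref{sec-proofs}.

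\paragraph{Notation and standing assumptions.} We set $n=d-k$ and write $\nabla\xi(x)$ for the $d\times k$ matrix with columns $\nabla\xi_j(x)$. Measurable means Borel; for a function defined on a subset, this is understood relative to that subset. The proposals use a second potential $\Vb:\R^d\to\R$, which need not equal $V$.

\begin{assumption}
\label{a-xi}
The maps $\xi$ and $\Vb$ are $C^1$, the set $\Sigma$ is non-empty, and $\nabla\xi$ has rank $k$ on $\Sigma$. The function $V$ is measurable and $Z_\nu<\infty$.
\end{assumption}

This is weaker than \cite[Assumption~1]{LSZ}, where $\Sigma$ is compact, $\xi$ is smooth and $V,\Vb$ are $C^2$. Let $M$ be a symmetric positive definite $d\times d$ matrix, and $\sigma^M_\Sigma$ the surface measure for the scalar product $u^TMu'$. Let $U_x$ be a $d\times n$ matrix whose columns are an orthonormal basis of $T_x\Sigma=\ker\nabla\xi(x)^T$ for this scalar product. Thus
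\begin{equation}
  U_x^TMU_x=I_n,\qquad \ker U_x^T=\operatorname{ran}\nabla\xi(x).
  \label{frame}
\end{equation}
We take $x\mapsto U_x$ measurable, for instance by patching together countably many local frames.

\section{The multiple projection algorithms on $\Sigma$ and $T^*\Sigma$}
\label{sec-algos}

The algorithms below are those of~\cite{LSZ}. Algorithms, assumptions and theorems carry the same numbers as their counterparts there.

\subsection{The Langevin algorithm on $\Sigma$}
\label{sec-mala}

\subsubsection{The set-valued proposal}

In Section~\ref{sec-mala}, $M=I_d$ and the timestep is denoted by $h>0$. Given $x\in\Sigma$ and $v\in\R^n$, the candidates for the next position are the points $y\in\Sigma$ such that
\[
  y=x-h\nabla\Vb(x)+\sqrt{2h}\,U_xv+\nabla\xi(x)c\qquad\text{for some }c\in\R^k .
\]
By~\eqref{frame}, they are the solutions $y\in\Sigma$ of $G_x(y)=v$, where
\[
  G_x(y)=\frac{1}{\sqrt{2h}}\,U_x^T\big(y-x+h\nabla\Vb(x)\big).
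\]
The solver returns a subset $\Psi_x(v)$ of the candidates. When it is non-empty, its elements are given positive weights $\omega(y\,|\,x,v)$ with sum one.

\begin{assumption}
\label{a-psi}
Each set $\Psi_x(v)$ is finite. The function $\omega$ is measurable, and so is the set
\[
  \mathcal D=\big\{(x,y)\in\Sigma\times\Sigma \bigm| y\in\Psi_x(G_x(y)),\ x\in\Psi_y(G_y(x))\big\}.
\]
\end{assumption}

\subsubsection{The algorithm and its consistency}

One iteration of the sampler is given in Algorithm~\ref{algo-mala}.

\begin{algorithm}[H]
\caption{One iteration of multiple projection MALA, started at $x\in\Sigma$}
\label{algo-mala}
\begin{algorithmic}[1]
\State Sample $v\sim\mathcal N(0,\beta^{-1}I_n)$. If $\Psi_x(v)=\emptyset$, return $x$.
\State Select $y\in\Psi_x(v)$ with probability $\omega(y\,|\,x,v)$ and put $v'=G_y(x)$. If $x\notin\Psi_y(v')$, return $x$.
\State Return $y$ with probability
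\[
 \min\left\{1,\ \frac{\omega(x\,|\,y,v')\,\e^{-\beta(V(y)+|v'|^2/2)}}{\omega(y\,|\,x,v)\,\e^{-\beta(V(x)+|v|^2/2)}}\right\},
\]
and return $x$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{definition}
A Markov kernel $q$ is reversible with respect to a probability measure $\pi$ if a pair $(\zeta,\zeta')$ with law $\pi(dz)\,q(z,dz')$ has the same law as $(\zeta',\zeta)$.
\end{definition}

\begin{theorem}
\label{thm-mala}
If Assumptions~\ref{a-xi} and~\ref{a-psi} hold, the kernel of Algorithm~\ref{algo-mala} is reversible with respect to $\nu_\Sigma$, and hence leaves $\nu_\Sigma$ invariant.
\end{theorem}

\subsection{The Hybrid Monte Carlo algorithm on $T^*\Sigma$}
\label{sec-hmc}

\subsubsection{The target measure in phase space}

The mass matrix $M$ is now arbitrary. The phase space $T^*\Sigma$ consists of the pairs $z=(x,p)$ with $x\in\Sigma$ and $p\in T_x^*\Sigma=M\,T_x\Sigma$. The target is the probability measure
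\[
  \mu(dx\,dp)=Z_\mu^{-1}\,\e^{-\beta H(x,p)}\,\sigma^M_\Sigma(dx)\,\sigma^{M^{-1}}_{T_x^*\Sigma}(dp),
  \qquad H(x,p)=V(x)+\tfrac12\,p^TM^{-1}p,
\]
where $\sigma^{M^{-1}}_{T_x^*\Sigma}$ is the Lebesgue measure for the scalar product $p^TM^{-1}p'$. By~\eqref{frame}, $v\mapsto MU_xv$ is an isometry from $\R^n$ onto $T^*_x\Sigma$ with this scalar product. It provides coordinates in which
\begin{equation}
  p=MU_xv,\qquad v=U_x^Tp,\qquad H=V(x)+\tfrac12|v|^2,\qquad
  \mu=Z_\mu^{-1}\,\e^{-\beta H}\,\sigma^M_\Sigma(dx)\,dv .
  \label{coords}
\end{equation}
The momentum reversal $\mathcal R(x,p)=(x,-p)$ preserves $\mu$.

\subsubsection{The set-valued proposal}

Fix a timestep $\tau>0$. For $z=(x,p)\in T^*\Sigma$, let $\mathcal F(z)$ be the set of outcomes of a RATTLE step followed by momentum reversal. Its elements are the states $z'=(y,p')\in T^*\Sigma$ for which
\begin{equation}
  \left\{
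  \begin{aligned}
    p^{1/2}&=p-\tfrac{\tau}{2}\nabla\Vb(x)+\nabla\xi(x)\lambda,\\
    y&=x+\tau M^{-1}p^{1/2},\\
    -p'&=p^{1/2}-\tfrac{\tau}{2}\nabla\Vb(y)+\nabla\xi(y)\lambda'
  \end{aligned}
  \right.
  \label{rattle}
\end{equation}
holds for some $p^{1/2}\in\R^d$ and $\lambda,\lambda'\in\R^k$. To describe the solutions, define for $x,y\in\Sigma$
\begin{equation}
  g_x(y)=U_x^T\Big(\frac1\tau M(y-x)+\frac\tau2\nabla\Vb(x)\Big)\in\R^n,
  \qquad z_{xy}=\big(x,\,MU_x\,g_x(y)\big)\in T^*\Sigma .
  \label{g}
\end{equation}
One can think of $z_{xy}$ as the state at $x$ which is aimed at $y$.

\begin{lemma}
\label{lem-endpoints}
Let $z,z'\in T^*\Sigma$ have positions $x,y$. Then $z'\in\mathcal F(z)$ if and only if $z=z_{xy}$ and $z'=z_{yx}$.
\end{lemma}

The solver returns a subset $\Phi(z)\subset\mathcal F(z)$. When it is non-empty, its elements are given positive weights $\omega(z'\,|\,z)$ with sum one.

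\begin{assumption}
\label{a-phi}
Each set $\Phi(z)$ is finite. The function $\omega$ is measurable, and so is the set
\[
  \mathcal D_\Phi=\big\{(z,z')\in T^*\Sigma\times T^*\Sigma\bigm| z'\in\Phi(z),\ z\in\Phi(z')\big\}.
\]
\end{assumption}

\begin{remark}
\label{rmk-hyp}
Everything in Assumptions~\ref{a-psi} and~\ref{a-phi} is also required in~\cite{LSZ}. There, in addition, $\mathcal D$ and $\mathcal D_\Phi$ are non-empty, and each non-tangential solution found by the solver extends to a local $C^1$-diffeomorphism whose values the solver also finds. We drop these requirements, so Theorems~\ref{thm-mala} and~\ref{thm-hmc} contain the theorems of~\cite{LSZ}.
\end{remark}

\subsubsection{The algorithm and its consistency}

Fix $\alpha\in(-1,1)$. To refresh the momentum of $(x,p)$ means to replace $p$ by
\begin{equation}
  \alpha p+\sqrt{1-\alpha^2}\,MU_x\eta,
  \label{refresh}
\end{equation}
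where $\eta\sim\mathcal N(0,\beta^{-1}I_n)$ is drawn independently each time.

\begin{algorithm}[H]
\caption{One iteration of multiple projection HMC}
\label{algo-hmc}
\begin{algorithmic}[1]
\State Refresh the momentum, and call the resulting state $z$.
\State \emph{(Metropolis step.)} If $\Phi(z)\neq\emptyset$, select $z'\in\Phi(z)$ with probability $\omega(z'\,|\,z)$. If moreover $z\in\Phi(z')$, accept the move to $z'$ with probability
\[
  a(z'\,|\,z)=\min\left\{1,\ \frac{\omega(z\,|\,z')\,\e^{-\beta H(z')}}{\omega(z'\,|\,z)\,\e^{-\beta H(z)}}\right\}.
\]
If no move is accepted, stay at $z$.
\State Apply $\mathcal R$.
\State Refresh the momentum.
\end{algorithmic}
\end{algorithm}

Both theorems rest on the following property of the Metropolis step.\footnote{As in~\cite{LSZ}, speaking of a kernel presupposes that transition probabilities are measurable in the starting point. This is not an extra hypothesis. A Borel set with countable sections in a product of Polish spaces, such as $\mathcal D_\Phi$, is a countable disjoint union of graphs of Borel maps \cite[Theorem~18.10]{Kechris}, so sums over its sections are measurable. This fact plays no other role here.}

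\begin{proposition}
\label{prop-main}
If Assumptions~\ref{a-xi} and~\ref{a-phi} hold, the kernel $K$ of the Metropolis step is reversible with respect to $\mu$.
\end{proposition}

\begin{definition}
A Markov kernel $q$ on $T^*\Sigma$ is reversible up to momentum reversal with respect to $\mu$ if a pair $(\zeta,\zeta')$ with law $\mu(dz)\,q(z,dz')$ has the same law as $(\mathcal R\zeta',\mathcal R\zeta)$.
\end{definition}

\begin{theorem}
\label{thm-hmc}
If Assumptions~\ref{a-xi} and~\ref{a-phi} hold, the kernel of Algorithm~\ref{algo-hmc} is reversible up to momentum reversal with respect to $\mu$, and hence leaves $\mu$ invariant.
\end{theorem}

As in~\cite{LSZ}, irreducibility of the chains is a separate question, which is not addressed.

\section{An example on the circle}
\label{sec-example}

Let $\Sigma\subset\R^2$ be the unit circle, with $M=I_2$, $\tau=1$, $\Vb=0$, and $U_x$ the counterclockwise unit tangent. If $y$ is obtained by rotating $x$ through the angle $t$, then
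\[
  g_x(y)=\sin t,\qquad g_y(x)=-\sin t,\qquad U_x^TU_y=\cos t .
\]
For $|v|<1$, the equation $g_x(y)=v$ has a near solution ($\cos t>0$) and a far one ($\cos t<0$). Fix a Borel set $B\subset[0,1)$. Consider the solver which returns the near solution when $|v|<1$, adds the far one when $|v|\in B$, and returns nothing when $|v|\ge1$. With uniform weights, Assumption~\ref{a-phi} holds and Theorem~\ref{thm-hmc} applies for every $B$.

Two choices show what is gained by not following branches. If $B$ is a Cantor set of positive measure, the regularity requirement of Remark~\ref{rmk-hyp} fails on a set of positive $\mu$-measure. If $B=[0,1/2)$, that requirement holds, but the number of solutions returned jumps from two to one at $|v|=1/2$. A proof which works on open sets where this number is constant, as that of \cite[Lemma~4]{LSZ} does, needs an additional argument at such points. The proof below does not distinguish between these cases.

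\section{Proofs of the results of Section~\ref{sec-algos}}
\label{sec-proofs}

\subsection{Reversibility of the Metropolis step}

We prove Lemma~\ref{lem-endpoints}, then Proposition~\ref{prop-main}, and last the change of variables which the latter uses.

\begin{proof}[Proof of Lemma~\ref{lem-endpoints}]
The second line of~\eqref{rattle} says that $p^{1/2}=M(y-x)/\tau$. The other two lines then read
\[
  p+\nabla\xi(x)\lambda=\frac1\tau M(y-x)+\frac\tau2\nabla\Vb(x),\qquad
  p'+\nabla\xi(y)\lambda'=\frac1\tau M(x-y)+\frac\tau2\nabla\Vb(y).
\]
By~\eqref{frame}, such $\lambda$ and $\lambda'$ exist exactly when $U_x^Tp=g_x(y)$ and $U_y^Tp'=g_y(x)$. By~\eqref{coords}, this means $z=z_{xy}$ and $z'=z_{yx}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
For $x,y\in\Sigma$ with $(z_{xy},z_{yx})\in\mathcal D_\Phi$, set
\[
  W(x,y)=\min\Big\{\omega(z_{yx}\,|\,z_{xy})\,\e^{-\beta H(z_{xy})},\ \omega(z_{xy}\,|\,z_{yx})\,\e^{-\beta H(z_{yx})}\Big\},
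\]
and set $W(x,y)=0$ for all other pairs. The function $W$ is measurable and symmetric.

Start the Metropolis step at $z=(x,MU_xv)$. By Lemma~\ref{lem-endpoints}, $\mathcal F(z)$ consists of the distinct states $z_{yx}$ with $y\in g_x^{-1}(v)$, and $z=z_{xy}$ for each such $y$. The probability that $z_{yx}$ is selected and accepted is $\e^{\beta H(z)}W(x,y)$. Indeed, both quantities equal $\omega(z_{yx}\,|\,z)\,a(z_{yx}\,|\,z)$ if $(z,z_{yx})\in\mathcal D_\Phi$, and both vanish otherwise.

Now start the step at $\zeta\sim\mu$. Let $\zeta'$ be its outcome and $A$ the event that a move is accepted. By~\eqref{coords}, for every measurable $f\ge0$,
\[
  \E\big[f(\zeta,\zeta')\mathbf 1_A\big]
  =\frac1{Z_\mu}\int_\Sigma\int_{\R^n}\ \sum_{y\in g_x^{-1}(v)} f(z_{xy},z_{yx})\,W(x,y)\ dv\,\sigma^M_\Sigma(dx).
\]
For fixed $x$, the map $g_x$ is the restriction to $\Sigma$ of an affine map with linear part $\tau^{-1}U_x^TM$. Hence $Dg_x(y)U_y=\tau^{-1}U_x^TMU_y$, and Lemma~\ref{lem-area} below, applied to the inner integral, gives
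\begin{equation}
  \E\big[f(\zeta,\zeta')\mathbf 1_A\big]
  =\frac{1}{Z_\mu\tau^{n}}\int_\Sigma\int_\Sigma f(z_{xy},z_{yx})\,W(x,y)\,
  \big|\det\big(U_x^TMU_y\big)\big|\ \sigma^M_\Sigma(dy)\,\sigma^M_\Sigma(dx).
  \label{key}
\end{equation}
Since $U_y^TMU_x$ is the transpose of $U_x^TMU_y$, the factor multiplying $f$ is symmetric in $(x,y)$. Exchanging $x$ and $y$ by Tonelli's theorem, we find
\[
  \E\big[f(\zeta,\zeta')\mathbf 1_A\big]=\E\big[f(\zeta',\zeta)\mathbf 1_A\big].
\]
The same equality holds for the complement of $A$, on which $\zeta'=\zeta$. Adding the two proves the proposition.
\end{proof}

The remaining lemma is a case of the area formula. Besides the inverse function theorem, its proof uses only the easy case of Sard's theorem \cite[Theorem~3-14]{Spivak}: a $C^1$ map from an open subset of $\R^n$ to $\R^n$ sends the set where its Jacobian vanishes to a Lebesgue null set. This extends to maps from $\Sigma$ to $\R^n$ by using countably many charts.

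\begin{lemma}
\label{lem-area}
Let $g:\Sigma\to\R^n$ be $C^1$ and put $J(y)=|\det(Dg(y)U_y)|$. For every measurable $\varphi\ge0$ on $\Sigma$, the sum below is a Lebesgue measurable function of $v$, and
\[
  \int_{\R^n}\ \sum_{y\in g^{-1}(v)}\varphi(y)\ dv=\int_\Sigma\varphi(y)\,J(y)\,\sigma^M_\Sigma(dy).
\]
\end{lemma}

\begin{proof}
By the inverse function theorem, $\{J>0\}$ is a countable union of open sets $O_1,O_2,\dots$ of $\Sigma$, on each of which $g$ is a diffeomorphism onto an open subset of $\R^n$. The sets $\{J=0\}$ and $O_i\setminus\bigcup_{j<i}O_j$ partition $\Sigma$, and both sides of the identity are countably additive in $\varphi$. We may therefore suppose that $\varphi$ vanishes outside $\{J=0\}$ or outside a single $O_i$.

In the first case the right side is zero, and the sum on the left vanishes for almost every $v$ by Sard's theorem. In the second case let $\psi=(g|_{O_i})^{-1}$. The sum equals $\varphi(\psi(v))$ on $g(O_i)$ and zero elsewhere. At $y=\psi(v)$ we have $D\psi(v)=U_y\,(Dg(y)U_y)^{-1}$. In the parametrization $\psi$, the surface measure is thus $\det(D\psi^TM\,D\psi)^{1/2}\,dv=J(y)^{-1}dv$, and both sides equal $\int_{g(O_i)}\varphi(\psi(v))\,dv$.
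\end{proof}

\subsection{Consistency of the two algorithms}

\begin{proof}[Proof of Theorem~\ref{thm-mala}]
Take $M=I_d$ and $\tau=\sqrt{2h}$, so that $g_x=G_x$. For $z=(x,U_xv)$, define
\[
  \Phi(z)=\{z_{yx}\mid y\in\Psi_x(v)\},\qquad \omega(z_{yx}\,|\,z)=\omega(y\,|\,x,v).
\]
Lemma~\ref{lem-endpoints} gives $\Phi(z)\subset\mathcal F(z)$. A pair $(z,z')$ with positions $(x,y)$ belongs to $\mathcal D_\Phi$ exactly when $(x,y)\in\mathcal D$, $z=z_{xy}$ and $z'=z_{yx}$. These conditions are measurable, so Assumption~\ref{a-phi} follows from Assumption~\ref{a-psi}.

Start Algorithm~\ref{algo-mala} at $x\sim\nu_\Sigma$. Once $v$ is drawn, $\zeta=(x,U_xv)$ has law $\mu$ by~\eqref{coords}. The rest of the iteration returns the position of the outcome $\zeta'$ of the Metropolis step started at $\zeta$. Indeed, the selection weights are the same, the test $z_{xy}\in\Phi(z_{yx})$ is the test $x\in\Psi_y(G_y(x))$, and the acceptance probabilities agree by~\eqref{coords}. By Proposition~\ref{prop-main}, the law of $(\zeta,\zeta')$ is symmetric. So is the law of the pair of positions, and in particular both positions have law $\nu_\Sigma$.
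\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hmc}]
Let $Q$ be the kernel of the refreshment~\eqref{refresh}. In the coordinates~\eqref{coords}, it keeps $x$ and replaces $v$ by $\tilde v=\alpha v+\sqrt{1-\alpha^2}\,\eta$. When the initial state has law $\mu$, the pair $(v,\tilde v)$ is independent of $x$ and is a centered Gaussian vector with covariance
\[
  \frac1\beta\begin{pmatrix}I_n&\alpha I_n\\ \alpha I_n&I_n\end{pmatrix}.
\]
This law is unchanged when $v$ and $\tilde v$ are exchanged, so $Q$ is reversible with respect to $\mu$.

Since $\eta$ and $-\eta$ have the same law, Steps~3 and~4 of Algorithm~\ref{algo-hmc} can be interchanged. One iteration therefore amounts to a transition with kernel $QKQ$, followed by $\mathcal R$. A kernel $P$ is reversible with respect to $\mu$ if and only if $\langle\varphi,P\psi\rangle=\langle P\varphi,\psi\rangle$ in $L^2(\mu)$ for all bounded measurable $\varphi,\psi$, because rectangles determine a probability measure on a product space. This identity holds for $Q$, and for $K$ by Proposition~\ref{prop-main}. It therefore holds for $QKQ$.

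Let $(\zeta,\hat\zeta)$ have the symmetric law $\mu(dz)\,(QKQ)(z,d\hat z)$, and let $\zeta'=\mathcal R\hat\zeta$ be the outcome of the iteration. Then
\[
  (\zeta,\zeta')=(\zeta,\mathcal R\hat\zeta)\ \overset{\mathrm{law}}{=}\ (\hat\zeta,\mathcal R\zeta)=(\mathcal R\zeta',\mathcal R\zeta).
\]
This is reversibility up to momentum reversal. In particular $\zeta'$ has the law of $\mathcal R\zeta$, which is $\mu$.
\end{proof}

\begin{remark}
The force was never differentiated: in~\eqref{g} it only adds a term independent of $y$. Both theorems thus remain true, with the same proofs, when $\nabla\Vb$ is replaced by any measurable map from $\Sigma$ to $\R^d$, although the scheme~\eqref{rattle} is then not symplectic in general.
\end{remark}

\end{document}
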